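# Low-noise phase diagram of a Schelling-like model with unequally cooperative agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segregation model of Grauwin, Bertin, Lemoy and Jensen is solvable because identical agents following the logit rule admit a potential. The potential is in general lost when the agents differ in altruism or follow another rule. Here we determine the limiting stationary distribution of block densities without it. We allow finitely many types of agents in fixed positive proportions, each with its own payoff and its own monotone noisy decision rule. The payoffs must be single-peaked with a common peak, and mild regularity conditions are required. The number of blocks tends to infinity, then the noise to zero, then the block size to infinity. The density of the inhabited blocks is then fixed by the balance of two explicit barriers, and does not depend on the proportions of the types. For the asymmetrically peaked utility and a common decision rule, the phase boundary involves only the most and the least cooperative agents.

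*Keywords: segregation | altruism | nonequilibrium steady states | phase transitions*

When each individual decision changes one global function, the methods of equilibrium physics can predict the state of a society. Grauwin, Bertin, Lemoy and Jensen [1] found such a function for a block version of Schelling's model [2]. They deduced that a city of identical agents passes from an overcrowded state to the social optimum at a critical degree of altruism. Their solution needs both identical agents and the logit decision rule. Jensen et al. [3] observed that a mixture of egoists and altruists has no potential. For a symmetric utility and without noise, they showed by a dynamical argument and simulations that very few altruists restore the optimum. General decision rules [4] and mixed populations [5] have since been studied, with overlapping neighborhoods, through hydrodynamic equations and simulations. To our knowledge, no exact coexistence density has been proved in either situation. We obtain one for the block model at low noise, for payoffs with a common peak, treating mixed populations and general rules together. It contains the zero-temperature phase diagram of [1]. It also shows that the recovery found in [3] is complete only for the symmetric utility: with any asymmetry, any positive fraction of egoists keeps the city away from the optimum in our limit.

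## Model

The city has $Q$ blocks of $H$ cells, with at most one agent per cell. The *size* of a block is its number of agents, and $\rho_q$ is the size of block $q$ divided by $H$. There are $K$ types of agents. As $Q\to\infty$, the overall density tends to $\rho_0\in(0,1)$ and the proportion of each type tends to a fixed positive number.

At each step an agent and a vacant cell are drawn uniformly. Nothing happens if they lie in the same block. We say that a move goes *from rank $i$ to rank $j$* if the agent leaves a block of size $i$ and joins a block of size $j-1$. An agent of type $k$ accepts this move with probability
$$P_k(i,j)=g_{k,T}(v_{k,j}-v_{k,i}),$$
where $v_{k,j}$ is its payoff at rank $j$ and $T>0$ is the noise level. We make two assumptions, with constants $\kappa,\gamma>0$.

**(A) Common peak.** There is $\hat\rho\in(0,1)$ such that, with $h=\lfloor\hat\rho H\rfloor$,
$$v_{k,i}-v_{k,j}\ge\kappa\,(|i-j|/H)^\gamma\qquad\text{whenever } j<i\le h\ \text{ or }\ h\le i<j .$$
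Moreover $\max_j|v_{k,j}-v_k(j/H)|\to0$ as $H\to\infty$, where $v_k$ is uniformly continuous on $[0,\hat\rho]$ and on $(\hat\rho,1]$. Here $H$ may be restricted to a subsequence.

**(B) Decision rules.** The function $g_{k,T}:\mathbb R\to(0,1]$ is nondecreasing, $g_{k,T}(0)\ge\kappa$, and $-T\ln g_{k,T}(-z)\to\phi_k(z)$ as $T\to0$. The limit $\phi_k$, which vanishes for $z\le0$, is continuous, strictly increasing for $z\ge0$, and at least $\kappa z^\gamma$ on $[0,1]$.

The logit rule $1/(1+e^{-z/T})$ gives $\phi(z)=z_+$. The probit rule with variance $T$ gives $\phi(z)=z_+^2/2$. Describing a rule by such a cost function is standard in evolutionary game theory [6].

In [1], an agent with utility $u$ and altruism $\alpha$ evaluates a move by $\Delta u+\alpha(\Delta U-\Delta u)$, where $U$ is the total utility. Giving each type its own $\alpha_k$ amounts to taking
$$v_{k,j}=u(j/H)+\alpha_k(j-1)\big[u(j/H)-u((j-1)/H)\big].\tag{1}$$

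## Barrier functions

For $r\in(\hat\rho,1]$, define
$$I_+(r)=\int_0^r\min_k\phi_k\big(v_k(r)-v_k(\rho)\big)\,d\rho,\qquad I_-(r)=\int_0^r\min_k\phi_k\big(v_k(\rho)-v_k(r)\big)\,d\rho .$$
In a city whose inhabited blocks have density $r$, these are the barriers to filling an empty block and to emptying an inhabited one. Each step is taken by the type that minds it least. Both functions are continuous, $I_+$ is nonincreasing, and $I_-$ is positive and strictly increasing. Put
$$\rho^*=\sup\big(\{\hat\rho\}\cup\{r: I_+(r)>I_-(r)\}\big),\qquad \bar\rho=\max(\rho_0,\rho^*).$$

**Theorem.** *Assume (A) and (B). In the stationary state, for every continuous function $\varphi$ on $[0,1]$,*
$$\lim_{H\to\infty}\ \limsup_{T\to0}\ \limsup_{Q\to\infty}\ \mathbb E\,\Big|\frac1Q\sum_q\varphi(\rho_q)-\Big(1-\frac{\rho_0}{\bar\rho}\Big)\varphi(0)-\frac{\rho_0}{\bar\rho}\,\varphi(\bar\rho)\Big|=0 .$$

Comparing the cheapest paths between states is the idea behind the theory of stochastic stability [7, 8]. That theory does not apply directly here, because $Q\to\infty$ first. The rates seen by a block then depend on the whole city, which might oscillate. We therefore work with all trajectories of the infinite city that are defined for all times. We show that their inhabited density can lie neither above nor below $\bar\rho$.

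## Infinite city

**Notation.** We fix a large $H$, let $T\to0$, and write $\varepsilon=e^{-1/T}$. The positive constants $c,C,\delta$ may depend on $H$ but not on $T$, and may change from line to line. The constants $\eta,\sigma,\lambda,\chi,\Gamma$ depend on neither. The symbol $o(1)$ refers to $T\to0$, and $o(H)$ to $H\to\infty$.

The *cost* of a move is $w_k(i,j)=\phi_k(v_{k,i}-v_{k,j})$, so that $P_k(i,j)=\varepsilon^{w_k(i,j)+o(1)}$. A move of cost zero is *free*, and is accepted with probability at least $\kappa$. Other moves are accepted with probability at most $\varepsilon^\delta$. All costs are below some constant $\Gamma-1$. Moving at least $s$ ranks away from the peak, on one side of it, costs at least $\omega(s)=\kappa_1(s/H)^{\gamma_1}$, for constants $\kappa_1\in(0,1]$ and $\gamma_1>0$ independent of $H$.

Let $f_\xi$ be the fraction of blocks with composition $\xi=(\xi_1,\dots,\xi_K)$. Let $p_j$ be the fraction with size $j$, and $p_S$ the fraction with size in $S$. A block is *small* if its size lies in $[1,h)$, and *large* if its size is at least $h$. Put
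$$\ell=p_{[1,h)},\qquad\theta=p_{\ge h},\qquad\nu=\rho_0H/\theta\ \ge h .$$
When $\ell$ is negligible, $\nu$ is the mean size of the large blocks.

**Limit dynamics.** Give each agent–vacancy pair a clock of rate $1/Q$, which does not change the stationary law. Define
$$B_k(j)=\sum_\xi f_\xi\,\xi_kP_k(|\xi|,j),\qquad D_k(j)=\sum_{i=1}^H(H-i+1)\,p_{i-1}P_k(j,i),$$
and $B=\sum_kB_k$, $D=\sum_kD_k$. Each of these rates lies between $\varepsilon^\Gamma$ and $C$.

In the infinite city, $f(t)$ is the law of a *tagged block* which, at size $j$, gains an agent of type $k$ at rate $(H-j)B_k(j+1)$ and loses one at rate $\xi_kD_k(j)$. This is a quadratic differential equation on the compact set of laws with the prescribed mean composition. By Kurtz's law of large numbers [9], if the initial states converge, the finite city converges in probability to its solution, uniformly on bounded time intervals. The same limit is used for other Schelling models in [10, 11].

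It follows that every limit point of the stationary laws is invariant for the equation. It is therefore carried by the compact set $\mathcal A$ of points lying on *orbits*, meaning solutions that stay in the state space for all $t\in\mathbb R$. We prove the theorem uniformly on $\mathcal A$. The bounds on the rates give $f_\xi\ge\varepsilon^C$ on $\mathcal A$.

Let $J_j^+$ be the flux of blocks from size $j-1$ to size $j$, and $J_j^-$ the reverse flux. Then
$$\dot p_{\ge j}=J_j^+-J_j^-,\qquad J_j^+=(H-j+1)B(j)\,p_{j-1},\qquad J_j^-\le HD(j)\,p_j .$$

**Lemma 1.** *For each $q\in(0,1)$ there is $C$ such that, on every orbit, both $|\dot f_\xi|$ and the flux into $\xi$ are at most $Cf_\xi^{\,q}$.*

*Proof.* Exit rates are bounded, so $f_\xi\le Cf_\xi(t)$ on $[t-1,t]$. Each derivative of $f$ is bounded uniformly in $T$. The Landau–Kolmogorov inequality states that, on an interval of length $s$,
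$$\sup|F'|\le C_N\big(s^{-1}\sup|F|+s^{N-1}\sup|F^{(N)}|\big).$$
Apply it on $[t-s,t]$ with $s=f_\xi(t)^{1/N}$, or with $s\to0$ if $f_\xi(t)=0$. This gives $|\dot f_\xi|\le Cf_\xi^{1-1/N}$. The incoming flux is at most $\dot f_\xi+Cf_\xi$. ∎

For $1\le j<h$ the move from rank $j$ to rank $j+1$ is free. Hence $cp_j^2\le J_{j+1}^+\le Cp_{j+1}^{1/2}$. The only free moves from rank $h$ go to rank $h$, and they leave $\theta$ unchanged. So, with $A=4^h$,
$$\ell^A\le Cp_{h-1}^2,\qquad \dot\theta\ge c\,\ell^A-C\varepsilon^\delta,\qquad|\dot\theta|\le C\ell^{1/2}.\tag{2}$$

**Exponents.** Consider a sequence of orbits and a sequence of *scales* $x\to0$ with $x\ge\varepsilon$. Unless stated otherwise, $x=\varepsilon$. The *windows* are the time intervals $[-L\ln^2x,0]$, for $L=1,2,\dots$ For bounded $F\ge0$, set
$$\langle F\rangle=\lim_{L\to\infty}\ \lim\ \frac{\ln\sup_{[-L\ln^2x,\,0]}F}{\ln x}\ \in[0,\infty].$$
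The inner limit is taken along a fixed nonprincipal ultrafilter, and the outer one is monotone. We use four rules.

* **(R1)** $\langle F+G\rangle=\min(\langle F\rangle,\langle G\rangle)$, $\langle FG\rangle\ge\langle F\rangle+\langle G\rangle$, and $\langle P_k(i,j)\rangle\ge w_k(i,j)$.
* **(R2)** If $\dot F\le-cF+CG$ on the windows, then $\langle F\rangle\ge\langle G\rangle$. Likewise, let $S$ be an interval of sizes in which all blocks grow, or all blocks shrink, at rate at least $c$. Then $\langle p_S\rangle$ is at least the exponent of the flux into $S$.
* **(R3)** In the definition of $\langle p_S\rangle$, the supremum may be replaced by the integral.
* **(R4)** $\langle p_j\rangle\le\langle J_j^+\rangle$ and $\langle p_{j-1}\rangle\le\langle J_j^-\rangle$.

Rule (R1) is immediate. In (R2), the contribution from times more than $\ln^2x$ in the past is at most $Ce^{-c\ln^2x}$. For its second statement, this is because the tagged block leaves $S$ in unit time with probability at least $c$. Rule (R4) follows from Lemma 1. That lemma also gives $\int p_S\ge c(\sup p_S)^{2-q}$ on a window, hence (R3).

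The next lemma turns a barely positive exponent into a large one.

**Lemma 2.** *For each $\eta>0$ there is $\sigma\in(0,1]$ such that the following holds for large $H$. Let $N\ge\eta H$, $0<y\le1$ and $0<E_0\le\dots\le E_N\le\infty$. If*
$$E_i\ge E_{i-1}+\min\big(y,\ E_{i-s+1},\ \omega(s)\big)\qquad(1\le s\le i\le N),\tag{3}$$
*then $E_N\ge\sigma Hy$.*

*Proof.* Take $i=s=1$. If $E_1$ is finite, the minimum cannot be $E_1$, so $E_1\ge y\,\omega(1)$. Now fix an integer $R>\gamma_1+1$ and put $s=\lfloor\eta H/(3R)\rfloor$. Summing (3) over the indices in $(i+s,i+2s]$ gives $E_{i+2s}\ge s\min(y,E_i,\omega(s))$. After $R$ iterations,
$$E_N\ge\min\big(sy,\ s\,\omega(s),\ s^Ry\,\omega(1)\big)\ge s\,\omega(s)\,y$$
for large $H$. Finally, $s\,\omega(s)$ is of order $H$. ∎

**Lemma 3.** *For each $\eta>0$ there is $\sigma\in(0,1]$ such that, for large $H$, if $y=\min(\langle\ell\rangle,1)>0$, then:*

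*(a) $\langle p_{>n}\rangle\ge\sigma Hy$ whenever $\nu\le n-\eta H$ on the windows;*

*(b) $\langle p_{[h,n]}\rangle\ge y$ whenever $\nu\ge n+\eta H$ on the windows.*

*Proof.* Let $N=\lceil\eta H/2\rceil$. We may assume that the sets of sizes in question are nonempty.

(a) Put $n_0=n-N$. Since $\nu\le n_0-2$ and $\ell\to0$, we have $p_{[h,n_0-2]}\ge c$. Let $X=\sum_{j\ge n_0}(j+1-n_0)p_j$. A free move between large blocks goes to a strictly smaller block, so by convexity it does not increase $X$. Moves from a size at least $n_0$ to a block with size in $[h,n_0-2]$ are free and decrease $X$. Moves involving a small or empty block have total rate at most $C\ell^{1/2}$, by Lemma 1. Thus
$$\dot X\le-cX+C(\ell^{1/2}+\varepsilon^\delta),$$
and $\langle X\rangle>0$.

Set $E_i=\langle p_{\ge n_0+i}\rangle$. By (R2), $E_i\ge E_{i-1}+\langle B(n_0+i)\rangle$. An agent arriving at rank $n_0+i$ comes from a small block, or comes from a block of size greater than $n_0+i-s$, or pays at least $\omega(s)$. This gives (3), and Lemma 2 applies.

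(b) Put $n_0=n+N$, so that $p_{\ge n_0+2}\ge c$, and set $E_i=\langle p_{[h,n_0-i]}\rangle$. The same argument with $X=\sum_{h\le j\le n_0}(n_0+1-j)p_j$ gives $E_0>0$. The flux into $[h,n_0-i]$ is $J_h^++J^-_{n_0-i+1}$. Moves into small or empty blocks have exponent at least $y$, by (R4). Any other agent leaving rank $n_0-i+1$ joins a large block of size at most $n_0-i+s-1$, or pays at least $\omega(s)$. By (R2),
$$E_i\ge\min\big(y,\ E_{i-1}+\min(E_{i-s+1},\omega(s))\big).$$
If $E_N<y$, then (3) holds, and Lemma 2 gives a contradiction. ∎

## Upper bound on the density

**Proposition 1.** *Let $\rho^*<r_1\le1$. For large $H$, $\liminf_{T\to0}\min_{\mathcal A}\theta\ge\min(1,\rho_0/r_1)$.*

*Proof.* Choose $\rho^*<r'<r<r_1$, so that $I_+(r)<I_-(r')$. Put $n=\lfloor rH\rfloor$ and $n'=\lfloor r'H\rfloor$. Let $j_1$ be the largest $j\le h$ with $v_{k,j}<v_{k,n}$ for all $k$, or $0$ if there is none. Let $j_2$ be the least $j$ with $v_{k,j}>v_{k,n}$ for all $k$. Then $j_1<j_2\le h$. Define
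$$W=\sum_{j_1<j\le j_2}\psi_j\,p_{\ge j},$$
with weights of sum one proportional to $R^j$, for a large $R$ independent of $T$. Note that $\theta\le W\le\theta+\ell$.

Suppose that the claim fails along a sequence $T\to0$. Take orbits on which $W$ attains its minimum over $\mathcal A$ at time $0$.

*The recent past is quiet.* At a minimum point of $\theta$ we have $\dot\theta=0$, so $\ell\le\varepsilon^\delta$ there by (2). Hence $\theta(0)\le W(0)\le\min_{\mathcal A}\theta+\varepsilon^\delta$. Integrating (2) over the windows and using (R3), we get $\langle\ell\rangle>0$. We also get $\theta=\min_{\mathcal A}\theta+o(1)$ on the windows. Consequently $p_0\ge c$ and $\nu\ge r_1H$ there, and Lemma 3(b) gives $\langle p_{[1,n]}\rangle>0$.

*Filling.* Almost all agents of every type therefore live in blocks of size greater than $n$. So $B(j)\ge c\max_kP_k(n,j)$, with $c$ independent of $R$. By (R4), for $j\le h$,
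$$\langle p_j\rangle\le\sum_{i\le j}\min_kw_k(n,i)\le HI_+(r)+o(H).\tag{4}$$
Since $\langle p_1\rangle>0$, this forces $j_1\ge1$. Also $B(j)\ge c$ for $j_1<j\le n$.

*Emptying.* Put $F_j=\langle p_{[j_1,j]}\rangle$, which lies in $(0,\infty)$ for $j_1\le j\le n$. Let $h<i\le n$. Ranks at most $j_1$ and ranks at least $i$ have payoff at most $v_{k,i}$. Hence
$$\langle D(j)\rangle\ge\min\big(F_{i-2},\ \min_kw_k(j,i)\big).\tag{5}$$
Taking $i=n$ shows that $\langle D(j_2)\rangle>0$. We claim that
$$F_{j-1}\ge F_j+\langle D(j)\rangle\qquad(j_2\le j\le n).\tag{6}$$
For $R$ large, $\dot W\ge c\,p_{[j_1,j_2)}-J_{j_2}^-$. The integral of $\dot W$ over a window is nonpositive, so (R3) gives (6) for $j=j_2$. In particular $F_{j_2}<F_{j_2-1}$. For $j>j_2$ it follows that $F_{j-1}=\langle p_{[j_2,j)}\rangle<\langle p_{j_2-1}\rangle$. Rule (R2), applied to $[j_2,j)$, gives $F_{j-1}\ge\min(\langle p_{j_2-1}\rangle,\langle J_j^-\rangle)$. This proves (6).

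By (6), and (5) with the reference rank $j+s$, the numbers $E_i=F_{n-1-i}$ satisfy (3) with $y=1$ and $N=n-n'$. Thus $F_{n'-2}\ge F_{n'-1}\ge\Gamma$ for large $H$. Now use (5) with the reference rank $n'$, and sum (6):
$$\langle p_{j_1}\rangle\ge F_{j_2-1}\ge\sum_{j=j_2}^{n'}\min_kw_k(j,n')=HI_-(r')+o(H).$$
The last equality holds because the terms with $j<j_2$ would vanish. This contradicts (4). ∎

## Lower bound on the density

Throughout this section, until the proof of the theorem, we assume $\rho^*>\hat\rho$ and $\rho_0\le\rho^*$. The difficulty is that dissatisfied agents in small blocks can found new blocks cheaply. We must show that this activity cannot sustain itself.

**Lemma 4.** *Fix $\eta>0$ and $0<\beta<\hat\rho<r<1$ with $v_k(\beta)<v_k(r)$ for all $k$. Put $a=\lfloor\beta H\rfloor$ and $n=\lfloor rH\rfloor$. There are $\sigma,\lambda\in(0,1]$ such that, for large $H$, $\min_kw_k(n,a)>\lambda$ and the following holds. Suppose that $\langle\ell\rangle>0$ and that $\nu\le n-\eta H$ on the windows. Put $E=\langle p_a\rangle$ and $\mu=\min(\sigma E,\lambda)$. Then*
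$$\langle p_{[a,h)}\rangle\ge E/H,\qquad\langle\ell\rangle\ge\min(\mu,E/H).$$
*Moreover, for $1\le j\le a$, all $D_k(j)$ are at least $c$ on the windows, and*
$$\langle B(j)\rangle\ge\mu,\qquad\langle J_j^+\rangle\ge\min(E+\mu,\ j\mu).$$

*Proof.* Choose $\beta'\in(\beta,\hat\rho)$ with $v_k(\beta')<v_k(r)$ for all $k$, and put $a'=\lfloor\beta'H\rfloor$. Choose $\lambda$ so that every move from a rank in $(a',n]$ to a rank at most $a$ costs more than $\lambda$. Since $p_{[h,n)}\ge c$, we have $D_k(j)\ge c$ for $j\le a'$. By (R4), $\langle p_{[a,a']}\rangle=E$.

For $a<i\le j<h$, the move from rank $i$ to rank $j+1$ is free. Lemma 1 therefore gives $p_{i-1}\ge c(p_ip_j)^{1/q}$. Iterating with $q$ close to $1$ yields $p_a\ge c\,p_j^H$. Hence $\langle p_{[a,h)}\rangle\ge E/H$.

Let $G=\sum_{j<a}jp_j$. Moves between blocks of size less than $a$ do not increase $G$, so
$$\dot G\le-cG+C\big(p_{[a,a']}+p_{>n}+\varepsilon^\lambda\big).\tag{7}$$
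Put $\mu_0=\min(E,\langle p_{>n}\rangle,\lambda)$, which is positive by Lemma 3(a). Then $\langle G\rangle\ge\mu_0$. It follows that $\langle B(j)\rangle\ge\mu_0$ for $j\le a$, and that $\langle\ell\rangle\ge\min(\mu_0,E/H)$. Lemma 3(a) now gives $\langle p_{>n}\rangle\ge\min(\sigma H\mu_0,\sigma E)$. As $\sigma H>1$, this implies $\mu_0\ge\mu$.

Finally, (R2) applied to $[j,a)$ gives $\langle p_j\rangle\ge\min(E,\langle J_j^+\rangle)$ for $1\le j<a$. Also $\langle J_{j+1}^+\rangle\ge\mu+\langle p_j\rangle$ for $0\le j<a$. The last claim follows by induction. ∎

**Proposition 2.** *For large $H$ there is $\delta>0$ such that $\ell\le\varepsilon^\delta$ on $\mathcal A$ for small $T$.*

*Proof.* We have $I_+(\rho^*)\ge I_-(\rho^*)>0$, so $v_k(0)<v_k(\rho^*)$ for all $k$.

If $\rho^*=1$, no move from a rank $i\ge2$ to rank $1$ is free. Then $\dot p_0\ge-C\varepsilon^\delta$, and (2) gives $\dot\ell\le C\varepsilon^\delta-c\,\ell^A$. Evaluating this at a maximum point of $\ell$ proves the claim.

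If $\rho^*<1$, choose $r>\rho^*$ and $\beta$ as in Lemma 4. By Proposition 1, $\nu\le n-\eta H$ on $\mathcal A$ for some $\eta>0$. Let $Y=p_{[a,h)}$. By (2), it suffices to prove the claim for $Y$. Suppose instead that $\max_{\mathcal A}Y=\varepsilon^{o(1)}$ along a sequence. We construct a sequence of orbits such that
$$Y(t)\le Y(0)\ \text{ for }t\le0,\qquad 0<Y(0)\to0,$$
and such that $\varepsilon$ is eventually smaller than each power of $Y(0)$.

If $\max_{\mathcal A}Y\to0$ along a subsequence, take orbits through the maximum points. Otherwise, pass to a subsequence along which these orbits and all $P_k(i,j)$ converge. The limit is an orbit with $\varepsilon=0$ on which $Y$ does not vanish identically. Lemmas 1, 3 and 4, the inequalities (2) and the rules (R1)–(R4) hold for it. Indeed, their proofs use only the lower bound on free moves and upper bounds on the other moves. By (2), $\int_{\mathbb R}\ell^A<\infty$, so $Y\to0$ as $t\to-\infty$. Shift this orbit to the first time at which $Y=1/i$, and let $i\to\infty$.

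In both cases use the scale $x=Y(0)^H$. Then $\langle Y\rangle=1/H$, $\langle\varepsilon\rangle=\infty$, and $\langle\ell\rangle>0$ by (2). Lemma 4 gives $0<E\le1$. Next,
$$\dot Y=J_a^+-J_a^--\dot\theta\le J_a^+-c\,p_a+C\varepsilon^\delta,$$
and the integral of $\dot Y$ over a window is nonnegative. By (R3), $E\ge\langle J_a^+\rangle\ge\min(E+\mu,a\mu)$. The right side exceeds $E$ for large $H$, a contradiction. ∎

We next show that a block cannot stay small for long, however the rest of the city evolves. Put
$$\tau_1=\varepsilon^{-\Gamma-1},\qquad\tau_2=\varepsilon^{-H^{2/3}}.$$

**Lemma 5.** *For large $H$, the probability that the tagged block stays small throughout a given time interval of length $\tau_2$ is smaller than every power of $\varepsilon$, uniformly over orbits and intervals.*

*Proof.* We show that, from any small state at any initial time (taken as $0$), the block reaches size $0$ or $h$ by time $2(h+1)\tau_1$ with probability at least $\varepsilon^{\Gamma'\sqrt H}$, where $\Gamma'$ is independent of $H$. The lemma then follows from the Markov property.

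On $[1,h]$, $B_k(j)$ is nondecreasing in $j$ and $D_k(j)$ is nonincreasing. Let $\vartheta=\varepsilon^{1/\sqrt H}$. Call a rank $j<h$ *favorable* on $[0,t]$ if, for some type $k$ and some subinterval of $[0,t]$,
$$\int D_k(j)\le1\qquad\text{and}\qquad\int B_k(j)\ge\vartheta .$$
Let $j_i$ be the least favorable rank on $[0,2i\tau_1]$, or $h$ if there is none. This sequence is deterministic and nonincreasing. So $j_i=j_{i+1}=:j^*$ for some $i\le h$.

First, by time $2i\tau_1$ the block has visited size $h$ or a size below $j^*$ with probability at least $c\vartheta^h$. This is trivial if $j^*=h$. Otherwise take the type $k$ and the subinterval which make $j^*$ favorable. While the size lies in $[j^*,h)$, agents of type $k$ arrive at rate at least $B_k(j^*)$ and leave at total rate at most $HD_k(j^*)$. Couple these events with independent Poisson processes having those rates. With probability at least $c\vartheta^h$, the first has at least $h$ points in the subinterval and the second has none. The size then cannot remain in $[j^*,h)$.

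Second, suppose that the size is below $j^*$ at a stopping time at most $2i\tau_1$. Let $d=\lceil(\Gamma+2)\sqrt H\rceil+1$. With probability at least $c\,\varepsilon^{\Gamma d}$, within unit time the block empties or reaches a size at most $j^*-1-d$.

In the latter case, as long as the size stays at most $j^*-2$, agents of type $k$ arrive at rate at most $HB_k(j^*-1)$, and each leaves at rate at least $D_k(j^*-1)$. The newcomers are thus dominated by an infinite-server queue with these rates, until that queue has $d$ members. The rank $j^*-1$ is not favorable on $[0,2(i+1)\tau_1]$. Cutting time backwards into pieces on which $\int D_k(j^*-1)=1$, we see that the queue length at each time is Poisson with mean at most $C\vartheta$. The queue therefore reaches $d$ within time $\tau_1$ with probability at most $C\tau_1\vartheta^{d-1}\le C\varepsilon$. At the end of that time, with probability $1-o(1)$, the queue is empty and all earlier residents have left.

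The probability of reaching $0$ or $h$ is thus at least $c\,\vartheta^h\varepsilon^{\Gamma d}$, as required. ∎

**Proposition 3.** *Let $\hat\rho<r_1<\rho^*$. For large $H$ and then small $T$, $\nu\ge r_1H$ on $\mathcal A$.*

*Proof.* Choose $r\in(r_1,\rho^*)$ and put $n=\lfloor rH\rfloor$. The integrand $b(\rho)$ of $I_+(r)$ is positive exactly on an interval $[0,\beta_c)$, with $\beta_c<\hat\rho$. Since $I_+(r)>I_-(r)$, we can choose $0<\beta_0<\beta_1<\beta<\beta_c$ with
$$\int_{\beta_0}^{\beta_1}b(\rho)\,d\rho>I_-(r).\tag{8}$$
Let $a_0,a_1,a$ be the integer parts of $\beta_0H,\beta_1H,\beta H$. Take $\sigma,\lambda$ from Lemma 4, with $\eta=(r-r_1)/2$, and put $\chi=\lambda(\beta-\beta_1)/5$. Let $b_j=\min_kw_k(n,j)$, and set
$$\zeta_j=b_j-1/H\quad(a_0<j\le a_1),\qquad\zeta_j=\lambda/2\quad(a_1<j\le a).$$
All $\zeta_j$ are at least $\lambda/2$. Define $\psi_a=1$, $\psi_{j-1}=\varepsilon^{\zeta_j}\psi_j$, and $Z=\sum_{j=a_0}^a\psi_j\,p_{\ge j}$. Then
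$$\dot Z=\psi_{a_0}J_{a_0}^++\sum_{a_0<j\le a}\psi_j\big(J_j^+-\varepsilon^{\zeta_j}J_{j-1}^-\big)-J_a^- .\tag{9}$$

Suppose that the claim fails along a sequence $T\to0$. Take orbits on which $Z$ attains its maximum over $\mathcal A$ at time $0$. Let $\Lambda$ be the longest time interval ending at $0$ on which $Z\ge Z(0)-\varepsilon^{\chi H}$. By Proposition 2, $Z=\theta+o(1)$ on $\mathcal A$. Hence $\nu=\nu(0)+o(1)\le r_1H+o(1)$ on $\Lambda$. By the last inequality in (2), this also holds on windows ending at any time of $\Lambda$.

*Step 1: the interval $\Lambda$ is long.* Take exponents on windows ending at arbitrary times of $\Lambda$. Lemma 4 applies. Over such a window $Z$ decreases by at most $\varepsilon^{\chi H}$, so
$$c\int p_a\le\varepsilon^{\chi H}+\sum_j\int\psi_jJ_j^+ .$$
Also
$$\langle\psi_jJ_j^+\rangle\ge(a-j)\lambda/2+\min(E+\mu,j\mu)\ge\min(E+\mu,a\mu/2).$$
Thus $E\ge\min(\chi H,\,E+\mu,\,a\sigma E/2,\,a\lambda/2)$. Since $0<E<\infty$, we get $E\ge\chi H$ for large $H$, and then $\mu=\lambda$. The times were arbitrary, so Lemmas 4 and 3(a) give, uniformly on $\Lambda$,
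$$p_a\le\varepsilon^{\chi H-o(1)},\qquad\ell\le\varepsilon^{\chi-o(1)},\qquad p_{>n}\le\varepsilon^\Gamma,\qquad B(j)\le\varepsilon^{\lambda-o(1)}\quad(j\le a).\tag{10}$$
Since $J^-_{j-1}\ge c\,p_{j-1}$, the terms of the sum in (9) with $j>a_1$ are nonpositive. So $\dot Z\le C\psi_{a_1}\le\varepsilon^{2\chi H}$ on $\Lambda$. Hence $\Lambda$ has length at least $\varepsilon^{-\chi H}$, and it contains $[-2\tau_2,0]$.

*Step 2: blocks empty along the cheapest route.* Let $n_0$ be an integer nearest to $\nu(0)$, which we may take constant along the sequence. Then $h\le n_0<n$. On $\Lambda$, both $p_{[h,n_0]}$ and $p_{\ge n_0}$ are at least $c$. So every agent in a block of size above $n_0$ leaves at rate at least $c$, and every large block of size below $n_0$ grows at rate at least $c$.

Write $F\gtrsim G$ if $F\ge\varepsilon^{o(1)}G$ uniformly on $\Lambda$. Lemma 1 and the bound $f_\xi\ge\varepsilon^C$ show that $f_\xi\gtrsim$ the flux into $\xi$. Every type has mass at least $c$ in large blocks. Such a block can be brought to size $n_0$ by the moves just described, while keeping a chosen agent. Hence $\sum_{|\xi|=n_0}\xi_kf_\xi\gtrsim1$ for every $k$. It follows that
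$$\sum_{|\xi|=n_0+1}\xi_kf_\xi\gtrsim B(n_0+1),\qquad p_{n_0-1}\gtrsim D(n_0).$$
Moves between equal ranks are free. Therefore, for every $k$,
$$B_k(n_0+1)\gtrsim B(n_0+1),\quad D_k(n_0)\gtrsim D(n_0),\quad B_k(n_0)\gtrsim1,\quad D_k(n_0+1)\gtrsim1 .$$

Thus, from size $n_0$, the next two jumps of the tagged block replace a resident of a chosen type by an agent of a chosen type with probability $\varepsilon^{o(1)}$. Its jump rate is always at least $\varepsilon^\Gamma$. So it makes $2H$ jumps within time $\tau_1$, except with a probability smaller than every power of $\varepsilon$. Also $p_{n_0}\gtrsim1$. The block therefore visits any prescribed composition of size $n_0$ during $[-2\tau_1,-\tau_1]$ with probability $\varepsilon^{o(1)}$.

For each $j\le n_0$, let $k(j)$ minimize $w_k(j,n_0+1)$. Prescribe the composition $k(1),\dots,k(n_0)$, and put
$$S=\sum_{j\le n_0}\min_kw_k(j,n_0+1)\le HI_-(r)+o(H).\tag{11}$$
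We have $D_k(j)\ge cP_k(j,n_0+1)$. So these agents leave in the order $k(n_0),\dots,k(1)$, within unit time and with no arrival, with probability at least $\varepsilon^{S+o(1)}$. Such a block contributes to the flux $J_a^-\le Cp_a$. Therefore
$$\int_{-2\tau_1}^0p_a\ge\varepsilon^{S+o(1)}.\tag{12}$$

*Step 3: intermediate sizes are negligible.* By (10) and (12), $S\ge\chi H-\Gamma-1$. As $S\le H\min_kw_k(h,n_0+1)$, we have $w_k(h,n_0+1)\ge\chi/2$ for all $k$. By uniform continuity there is $\eta'\in(0,\hat\rho/2)$, independent of $H$ and $n_0$, such that
$$w_k(j,i)\ge\chi/4\qquad\text{for } h-\eta'H\le j\le h,\quad i>\max(h,\,n_0-\eta'H).$$
Consider the other destinations from such a rank $j$. The small blocks, and the large blocks of size below $n_0-\eta'H$, have total fraction at most $\varepsilon^{\chi-o(1)}$, by (10) and Lemma 3(b). Moving to an empty block has a cost bounded below independently of $H$. Hence $D(j)\le\varepsilon^{2\chi'}$ on $\Lambda$ for these $j$, with $\chi'>0$ independent of $H$.

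On the other hand, $B_k(j)\ge cP_k(h,j)$ always holds. Choose $h'=h-\lfloor\eta''H\rfloor$, with $\eta''\in(0,\eta')$ independent of $H$ and so small that $h'>a$, that $v_{k,h'}\ge v_{k,n}$ for all $k$, and that $B(j)\ge\varepsilon^{\chi'}$ on $[h',h]$. On $\Lambda$, a jump from a size in $(h',h)$ is then downward with conditional probability at most $C\varepsilon^{\chi'}$. By (10), a jump from a size in $[1,a_0)$ is upward with conditional probability at most $\varepsilon^{\lambda/2}$.

Suppose that the tagged block has size in $[a_0,h']$ at a time $t\in[-\tau_2,0]$. During $[t-\tau_2,t]$, it has either stayed small, or crossed from $0$ to $a_0$, or crossed from $h$ to $h'$. The expected number of attempts at a crossing is at most $C\tau_2$. By the gambler's ruin bound, the two crossings have probability at most
$$C\tau_2\big(\varepsilon^{\lambda(a_0-1)/2}+\varepsilon^{\chi'(h-h'-1)}\big).$$
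Together with Lemma 5, this gives $p_{[a_0,h']}\le\varepsilon^\Gamma$ on $[-\tau_2,0]$ for large $H$.

*Step 4: filling has no cheaper route.* Agents at ranks in $(h',n]$ have payoff at least $v_{k,n}$. So they pay at least $b_j$ to move to rank $j$. As in (7), the quantity $G_0=\sum_{j<a_0}jp_j$ satisfies
$$\dot G_0\le-cG_0+\varepsilon^{b_{a_0}-o(1)}\qquad\text{on }[-\tau_2,0].$$
Hence $G_0\le\varepsilon^{b_{a_0}-o(1)}$ on $[-2\tau_1,0]$. Since $b_j$ is nonincreasing on $[1,h]$, we obtain there $B(j)\le\varepsilon^{b_j-o(1)}$ for $a_0\le j\le a$.

Every term of the sum in (9) is now nonpositive, so $\dot Z\le C\psi_{a_0}-c\,p_a$. Since $Z(0)$ is maximal, $\int_{-2\tau_1}^0p_a\le C\tau_1\psi_{a_0}$. Comparing with (12),
$$S\ge\sum_j\zeta_j-\Gamma-1\ge H\int_{\beta_0}^{\beta_1}b(\rho)\,d\rho-o(H).$$
This contradicts (8) and (11). ∎

*Proof of the theorem.* It suffices to show that the block densities concentrate on $\{0,\bar\rho\}$, uniformly on $\mathcal A$. The two weights are then fixed by the mean $\rho_0$.

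Suppose first that $\rho_0\le\rho^*=\hat\rho$. Conservation of agents gives
$$\sum_{j<h}jp_j+\sum_{j\ge h}(j-h)p_j=\rho_0H-h\theta .$$
By Proposition 1 with $r_1\downarrow\hat\rho$, the upper limit of the right side as $T\to0$ is $o(H)$. This is the required concentration.

In the remaining cases, for each $\eta>0$ and large $H$, we have $\max_{\mathcal A}\ell\to0$, and $|\nu-\bar\rho H|\le\eta H$ on $\mathcal A$ for small $T$. If $\rho_0>\rho^*$, this follows from Proposition 1 with $r_1=\rho_0$. Otherwise it follows from Propositions 1–3, where the bound $\nu\le H+o(1)$ replaces Proposition 1 when $\rho^*=1$. Now apply Lemma 3 with the scale $x=\max(\varepsilon,\max_{\mathcal A}\ell)$. It shows that the fraction of large blocks whose density is farther than $3\eta$ from $\bar\rho$ tends to zero, uniformly on $\mathcal A$. ∎

## Link to the model of identical agents

For one type and the logit rule, $I_+(r)-I_-(r)=rv(r)-\int_0^rv$. The balance of the barriers is then the tangent construction for the zero-temperature block potential of [1].

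We now take the utility used in [1], namely $u(\rho)=2\rho$ for $\rho\le1/2$ and $u(\rho)=m+2(1-m)(1-\rho)$ otherwise, with $0\le m<1$. For even $H$, the payoffs (1) satisfy (A) with $\hat\rho=1/2$ and
$$v_k(\rho)=\begin{cases}2(1+\alpha_k)\rho,&\rho\le1/2,\\ 2-m-2(1-m)(1+\alpha_k)\rho,&\rho>1/2.\end{cases}$$
Let $\alpha_-$ and $\alpha_+$ be the least and the greatest of the $\alpha_k\in[0,1]$.

**Corollary.** *Take this utility, $H$ even and $\rho_0\le1/2$. Suppose that all agents follow one rule satisfying (B), and put $\Phi(z)=\int_0^z\phi$. In the limit of the theorem, the mean utility per agent is $u(\rho^*)$. It depends on the population only through $\alpha_-$ and $\alpha_+$, and it takes the optimal value $1$ if and only if*
$$\frac{\Phi\big(1-(1-m)\alpha_+\big)}{1+\alpha_+}\le\frac{\Phi\big((2-m)\alpha_-\big)}{1+\alpha_-}.\tag{13}$$
*For the logit rule, $\rho^*=(1+z)/2$, where $z$ is the least number in $[0,1]$ such that*
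$$\frac{\big[1-(1-m)(\alpha_++(1+\alpha_+)z)\big]_+^2}{1+\alpha_+}\le\frac{\big[(2-m)\alpha_-+(1-m)(1+\alpha_-)z\big]^2}{1+\alpha_-}+(1-m)(1+\alpha_-)z^2,\tag{14}$$
*and $z=1$ if there is no such number.*

*Proof.* The mean utility is obtained by taking $\varphi(\rho)=\rho u(\rho)$. For $r>1/2$ and $\rho<r$, the difference $v_k(r)-v_k(\rho)$ decreases with $\alpha_k$. So the minimum in $I_+$ is attained at $\alpha_+$, and the minimum in $I_-$ at $\alpha_-$. The two sides of (13) are the limits of $2I_+$ and $2I_-$ as $r\downarrow1/2$. For the logit rule and $r=(1+z)/2$, the left side of (14) is $4I_+(r)$. The right side is $4I_-(r)$ whenever $I_+(r)>0$. When $I_+(r)=0$, both (14) and $I_+(r)\le I_-(r)$ hold. ∎

**Identical agents.** For $\alpha_-=\alpha_+=\alpha$, condition (13) reads $\alpha\ge1/(3-2m)$. Equality in (14) at $z=1$ gives $\alpha=(3m-2)/(6-5m)$. These are the two thresholds of [1]. The first is now seen to hold for every rule satisfying (B), with or without detailed balance. The segregated density does depend on the rule. For $m=\alpha=0$ it is $1/\sqrt2\approx0.707$ with logit noise, and $\frac12+\frac1{2(1+2^{1/3})}\approx0.721$ with probit noise.

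**Egoists and altruists.** For $\alpha_-=0$, $\alpha_+=1$ and the logit rule, the mean utility is $1-(1-m)z$, with
$$z=\min\Big(1,\ \frac{m}{2(1-m)+\sqrt{2(1-m)(2-m)}}\Big).$$
At $m=0$ the optimum is reached for every positive fraction of altruists. This proves a stationary version of the catalytic effect of [3], where the role of altruists in founding new blocks was first identified. The regime of [3] in which that fraction is of order $1/Q$ is not covered here.

For $m>0$ the optimum is lost as soon as egoists form a positive fraction. At $m=1/2$, the mean utility is about $0.634$ for egoists alone, about $0.888$ for every mixture, and $1$ for altruists alone. More generally, (13) fails whenever $\alpha_-=0$, unless $m=0$ and $\alpha_+=1$.

## Conclusion

For identical logit agents, the barriers to filling and to emptying a block come from one potential. In a mixed population they are set by different agents: with the peaked utility, the most cooperative found new blocks and the least cooperative dissolve old ones. The balance of the two barriers still determines the low-noise state exactly. The proportions of the types drop out because neutral exchanges can assemble any composition in a block, at a price that is negligible as $T\to0$.

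The theorem needs a common peak and the stated order of limits. For identical logit agents, the potential of [1] also covers arbitrary utilities and all temperatures. For mixed populations these two extensions remain open.
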